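# The Exact Task Threshold for Communication-Efficient Multitask Tensor Regression with Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

In multitask tensor linear regression (MTTLR), $K$ tasks hold $m$ samples each, and their order-$N$ parameters share Tucker factors in dimension $d$. The known communication-efficient guarantee requires $m\gtrsim d^{N/2}/\sqrt K$, far more than a parameter count suggests. We show that limited communication forces this requirement, and we determine its constant.

We assume Gaussian inputs, Gaussian noise of fixed variance $\sigma^2>0$, fixed ranks and order $N\ge3$, uniformly random factors, and i.i.d. sign-symmetric, nondegenerate, unit-norm cores. We allow $m\le d^{1-\epsilon}$, or $m\le d^{1/2-\epsilon}$ if $N=3$. As $d\to\infty$, the threshold is
$$K^*=\frac{(1+\sigma^2)^2\,d^N}{c_\nu^2\,m(m+1)},$$
where $c_\nu$ is the largest eigenvalue of a mode covariance of the cores. If $K$ exceeds $K^*$ by any fixed factor, a polynomial-time protocol with $O(d\log^2d)$ bits per task recovers all factors to error $O(d^{-1/2})$. If $K$ is below $K^*$ by any fixed factor, no protocol with $d^{1+\epsilon/(100N)}$ bits per task lets a task do asymptotically better than estimating zero. This converse permits unlimited interaction and computation, and uses no hardness conjecture. For isotropic cores, $O(d^2\log d)$ bits per task allow polynomial-time recovery strictly below $K^*$.

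## 1 Introduction

Multitask learning (MTL) is most useful when no task has enough data to learn alone. Anonymous (2027) studies this situation for tensor parameters stored at different locations. Task $k$ observes
$$y_{k,i}=\langle\mathcal A_{k,i},\mathcal X_k\rangle+\xi_{k,i},\quad i\in[m],\qquad \mathcal X_k=\mathcal S_k\times_1U_1\cdots\times_NU_N .\tag{1}$$
The column-orthonormal factors $U_n\in\mathbb R^{d\times r_n}$ are shared, and the core $\mathcal S_k$ belongs to the task. That paper initializes the factors by distributed power iteration and then refines them, exchanging $O(d)$ numbers per task in each round.

The two stages benefit very differently from additional tasks. For fixed ranks and conditioning, and up to logarithms, refinement needs $m\gtrsim 1+d/K$. Initialization needs $m\gtrsim d^{N/2}/\sqrt K$. The minimax bound in that paper concerns the final error and does not explain this gap. A better protocol might close it, since tasks could use nonlinear statistics, exhaustive local search, or very many rounds. This leads to our question:

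*How many tasks does any communication-efficient method need before collaboration starts to help?*

We answer it, including the leading constant, under Assumption 1 below: noisy Gaussian measurements, $N\ge3$, fixed ranks, random factors, sign-symmetric random cores, and $m\le d^{\min(1,N/2-1)-\epsilon}$. Our contributions are as follows.

- We prove that below $K^*$, every interactive protocol with at most $d^{1+\zeta}$ bits per task fails, where $\zeta=\epsilon/(100N)$. It cannot find one direction with nonvanishing correlation to a factor.
- We give a polynomial-time protocol with $O(d\log^2d)$ bits per task that recovers every factor above $K^*$. The optimal subspace error therefore jumps from $1-o(1)$ to $o(1)$.
- We show that the threshold depends on the communication budget. With $d^{1-\epsilon}$ bits, no constant multiple of $K^*$ suffices. With $O(d^2\log d)$ bits and isotropic cores, polynomial time suffices below $K^*$.

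| Result | Communication per task | Number of tasks | Outcome |
|---|---|---|---|
| Anonymous (2027), Thm. 1 | $O(d\log d)$ reals | $\gtrsim d^N\log^2 d/m^2$, $m\ge2$ | initialization succeeds |
| Theorem 3(a) | $\le d^{1-\epsilon}$ bits | $\le\gamma K^*$, any $\gamma$ | all protocols fail |
| **Theorem 2** | $\le d^{1+\zeta}$ bits | $\le\gamma K^*$, $\gamma<1$ | **all protocols fail** |
| **Theorem 1** | $O(d\log^2d)$ bits | $\ge\gamma K^*$, $\gamma>1$ | **error $O(d^{-1/2})$** |
| Theorem 3(b), isotropic cores | $O(d^2\log d)$ bits | $\ge\gamma K^*$, $\gamma>\gamma_N$ | error $O(d^{-1/2})$ |

Table 1: Results under Assumption 1. The constant $\gamma$ is fixed, and $\gamma_N<1$ is given in Theorem 3.

## 2 Notations and Preliminaries

Let $D=d^N$. We write $X\in\mathbb R^D$ for the vectorization of $\mathcal X$ and $X_{(n)}$ for its mode-$n$ unfolding. Put $\theta=(U_1,\dots,U_N)$ and $U_{-n}=\bigotimes_{j\ne n}U_j$. For matrices, $\|\cdot\|$ is the operator norm. The subspace error is
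$$\delta(\hat\theta,\theta)=\max_n\|(I-\hat U_n\hat U_n^\top)U_n\|.$$

All limits are as $d\to\infty$. The symbols $c$, $C$, $\lesssim$, $\asymp$ and $O$ involve constants that depend only on fixed parameters. The symbol $\tilde O$ also hides a fixed power of $\log d$. A quantity is *negligible* if it is $O(d^{-p})$ for every fixed $p$. We abbreviate $\int f\,dP$ to $P(f)$.

## 3 Related Works

**Theory for MTL.** Our model and the first stage of our algorithm come from Anonymous (2027). Cai et al. (2026) obtain sharp statistical rates for shared subspaces, and Chen et al. (2026) study personalized federated tensor regression. For additive matrix models with a common subspace, Lyu & Xia (2023) and Agterberg (2026) give low-degree evidence of computational barriers. Our barrier concerns communication and is unconditional.

**Communication and memory lower bounds.** The closest work is Dudeja & Hsu (2024), which builds on Braverman et al. (2016). For asymmetric tensor PCA at constant signal-to-noise ratio, they show that the product of samples, passes and memory must be about $d^N$. Pensia et al. (2026) prove one-pass memory bounds for non-Gaussian component analysis. These results identify orders of growth. We know of no earlier exact recovery threshold against all interactive protocols in a tensor model.

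**Spectral thresholds.** Partial traces were used for tensor PCA by Hopkins et al. (2016). Ben Arous et al. (2021) and Feldman & Donoho (2023) find exact thresholds of particular spectral algorithms. Amplifying a weak estimate by contraction goes back to Montanari & Richard (2014). Without a communication limit, more running time improves the spectral threshold in tensor PCA (Wein et al., 2019; Kothari & Xu, 2025).

**Borrowed techniques.** We use the additivity of Fisher information in blackboard protocols (Barnes et al., 2020) and its conversion to mutual information by a log-Sobolev inequality (Aras et al., 2019). Truncating large posterior densities follows Raz (2017). Gaussian chaos estimates appear in the communication bounds of Dudeja & Hsu (2024) and Wang (2026). Representing a spherical Gibbs measure by a conditioned Gaussian is classical (see Kosterlitz et al., 1976).

## 4 Proposed Method

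### 4.1 Model and Protocols

**Assumption 1.** The order $N\ge3$, the ranks $r_n$, the noise level $\sigma>0$, the number $\epsilon\in(0,1/2]$ and the core law $\nu$ are fixed and known. The following objects are independent.

1. The inputs have i.i.d. $\mathcal N(0,1)$ entries, and the noises are i.i.d. $\mathcal N(0,\sigma^2)$.
2. The factors are independent and Haar distributed. We call their joint law $\pi$.
3. The cores are i.i.d. from $\nu$. Under $\nu$, $\|\mathcal S\|_F=1$, the tensors $\mathcal S$ and $-\mathcal S$ have the same law, and $\operatorname{Vec}(\mathcal S)$ has a positive definite covariance.

The sample size satisfies $1\le m\le d^{\min(1,N/2-1)-\epsilon}$.

**Definition 1.** Let $C_n=\mathbb E_\nu S_{(n)}S_{(n)}^\top$, $c_\nu=\max_n\|C_n\|$ and $\beta=1/(1+\sigma^2)$. The critical number of tasks is
$$K^*=\frac{D}{\beta^2c_\nu^2\,m(m+1)}.$$
The cores are *isotropic* if all ranks equal $r$ and $C_n=I_r/r$ for every $n$. Normalized Gaussian cores with equal ranks are an example.

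**Definition 2.** In a *$b$-bit protocol*, tasks write bits on a public board. The board and public coins determine who writes next. That task writes 1 with a probability that is an arbitrary measurable function of its samples, the board and the coins. Each task writes at most $b$ bits. The transcript $\Pi$ consists of the final board and the coins.

A server without data of its own can be simulated by anyone who reads the board. Its broadcasts are therefore free.

### 4.2 Weighted Distributed Spectral Initialization

From now on, multiply all labels by $\sqrt\beta$, so that they are standard Gaussian. A task holds $x=(y,A)\in\mathbb R^m\times\mathbb R^{m\times D}$, where the rows of $A$ are its vectorized inputs. Define
$$H=yy^\top-I_m,\qquad \mathbf B(x)=A^\top HA-(\operatorname{tr}H)I_D .$$
Let $\Sigma$ be a symmetric matrix acting on all modes except $n$. Define the symmetric $d\times d$ matrix $B_n^\Sigma$ by $\langle M,B_n^\Sigma\rangle=\langle M\otimes\Sigma,\mathbf B\rangle$, with $M$ acting on mode $n$. For a group $\mathcal K$ of tasks, let
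$$G(n,\Sigma,\mathcal K)=\frac{\sum_{k\in\mathcal K}B_n^\Sigma(x_k)}{\sqrt{|\mathcal K|\,m(m+1)\,d}\ \|\Sigma\|_F},\qquad a=\beta\sqrt{\frac{Km(m+1)}D}.\tag{2}$$
For $\Sigma=I$, this is the moment matrix of Anonymous (2027), rescaled and with centered diagonal terms restored. Those terms make it usable even when $m=1$.

The routine $\mathrm{Power}(G,r)$ starts from a standard Gaussian $Y_0\in\mathbb R^{d\times r}$ and iterates
$$Y_{t+1}=(G+3I)Y_t/c_\Sigma,\qquad c_\Sigma=6+a\,d^{(N-1)/2}\|\Sigma\|/\|\Sigma\|_F .$$
After $T_0=\lceil C\log d\rceil$ rounds it orthonormalizes the result. In each round, a task sends its summand of $GY_t$ with $O(\log d)$ bits per entry.

> **Algorithm 1.** Choose a mode $n_*$ with $\|C_{n_*}\|=c_\nu$, another mode $n'$, and a small constant $\rho>0$. Split the tasks into groups $\mathcal K_1,\mathcal K_2,\mathcal K_3$ with proportions $1-2\rho,\rho,\rho$.
>
> 1. Set $\hat v=\mathrm{Power}(G(n_*,I,\mathcal K_1),1)$.
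> 2. For each $n\ne n_*$, let $\Sigma$ act as $\hat v\hat v^\top$ on mode $n_*$ and as the identity elsewhere. Set $\hat U_n=\mathrm{Power}(G(n,\Sigma,\mathcal K_2),r_n)$.
> 3. Let $\hat w$ be a column of $\hat U_{n'}$. Let $\Sigma$ act as $\hat w\hat w^\top$ on mode $n'$ and as the identity elsewhere. Set $\hat U_{n_*}=\mathrm{Power}(G(n_*,\Sigma,\mathcal K_3),r_{n_*})$.

## 5 Theoretical Guarantees

### 5.1 Guarantee above the Threshold

**Theorem 1.** *Under Assumption 1, fix $\gamma>1$ and let $K\ge\gamma K^*$. Run Algorithm 1 on $\lceil\gamma K^*\rceil$ tasks with suitable constants. It takes polynomial time, $O(\log d)$ rounds and $O(d\log^2d)$ bits per task. For every value of $\theta$, it achieves $\delta(\hat\theta,\theta)\le Cd^{-1/2}$ with probability $1-o(1)$.*

**Sample Complexity.** For isotropic cores and growing $m$, the boundary $K=K^*$ reads
$$m\sim(1+\sigma^2)\,r\,d^{N/2}/\sqrt K .$$
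It contains no logarithm and no unspecified constant. For general cores it depends on the strongest direction alone, because that direction reveals all the others. For large $d$, the output meets the initialization condition (11) of Anonymous (2027).

### 5.2 Lower Bound for All Interactive Protocols

**Theorem 2.** *Under Assumption 1, fix $\gamma\in(0,1)$, let $K\le\gamma K^*$, and put $\zeta=\epsilon/(100N)$. The following hold uniformly over all $d^{1+\zeta}$-bit protocols.*

1. *For each mode $n$ and each unit vector $\hat v$ computed from $\Pi$, we have $\|U_n^\top\hat v\|^2\le Cd^{2\zeta-1}$ with probability $1-o(1)$.*
2. *For each task $k$, each estimate $\hat{\mathcal X}_k$ computed from $\Pi$ and that task's own samples, and each fixed $\eta>0$,*
$$\mathbb P\big(\|\hat{\mathcal X}_k-\mathcal X_k\|_F\le1-\eta\big)\to0 .$$

**Communication Complexity.** Theorems 1 and 2 give the same threshold for every budget from $Cd\log^2d$ to $d^{1+\zeta}$. Within this range, extra bits, rounds and computation do not change the leading constant.

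**Benefit of MTL.** The zero estimate has error 1. Below $K^*$, communication-efficient collaboration therefore brings no asymptotic benefit.

**Proof Idea.** The pooled data identify $\theta$ with only $O(d)$ tasks (Remark 1), so the proof must use what the transcript loses. We build a surrogate model whose likelihood keeps only the $N$ partial traces $B_n^I$. Below $K^*$, each of their sums behaves like a subcritical spiked Wigner matrix, and even the pooled surrogate data leave the factors diffuse. A surrogate transcript then carries only $\tilde O(d^\zeta)$ information about $\theta$. With so little information, no task can aim its message at the omitted likelihood terms. Hence $(\theta,\Pi)$ has asymptotically the same law in the two models.

### 5.3 Other Communication Budgets

**Theorem 3.** *Suppose that Assumption 1 holds.*

*(a) For $d^{1-\epsilon}$-bit protocols, both conclusions of Theorem 2 hold whenever $K\le\gamma K^*$, for any fixed $\gamma>0$.*

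*(b) Suppose that the cores are isotropic and $K\ge\gamma K^*$ for a fixed*
$$\gamma>\gamma_N:=N(N-1)^{-(N-1)/N}-1 .$$
*Then a polynomial-time $O(d^2\log d)$-bit protocol achieves $\delta(\hat\theta,\theta)\le Cd^{-1/2}$ with probability $1-o(1)$.*

We have $\gamma_N<1$ for every $N\ge3$. For example, $\gamma_3\approx0.890$ and $\gamma_4\approx0.755$. For $\gamma_N<\gamma<1$, the problem is solvable in polynomial time but not with nearly linear messages.

**Remark 1.** With unlimited communication and computation, $O(d)$ tasks give any fixed accuracy. Keep one sample per task, and let $g(y)=\mathbf 1\{y^2>1\}-\mathbb P(y^2>1)$. Score each candidate $\Theta=\bigotimes_n\hat U_n$ by the average of $g(y_k)\|A_k\Theta\|^2$. The mean score is a positive constant times $\mathbb E_\nu\|\Theta^\top X\|^2$, and $1-\mathbb E_\nu\|\Theta^\top X\|^2\asymp\delta(\hat\theta,\theta)^2$. The summands have bounded subexponential norm, so Bernstein's inequality over a net of size $e^{O(d)}$ proves the claim.

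## 6 Conclusion

Under Assumption 1, the $d^{N/2}/\sqrt K$ initialization requirement is unavoidable for protocols with nearly linear messages, and its constant is explicit. Our proof does not cover $N=2$, noiseless labels, cores without sign symmetry, or $N=3$ with $m\ge\sqrt d$. The budget is imposed on each task separately. The exponent $\zeta$ is not optimized, and the threshold for budgets between $d^{1+\zeta}$ and $d^2$ remains open.

# Appendices

Appendix A contains computations used throughout. Appendices B, C and D prove Theorems 1, 2 and 3. Appendix E contains the technical Lemmas 7–10.

## A Common Computations

By ignoring tasks or adding silent ones, we may assume $K/K^*\to\gamma$. Put $s=\sqrt{d/K}$. Then
$$a\,c_\nu\to\sqrt\gamma,\qquad K\asymp D/m^2\gtrsim d^{2+2\epsilon},\qquad s\asymp m\,d^{-(N-1)/2}.\tag{3}$$

Let $P_X$ be the law of one task's data given its parameter $X$, and let $P_\theta=\mathbb E_\nu P_X$. Let $Q$ be the law under which $y$ and $A$ are independent standard Gaussians. Write
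$$L_\theta=dP_\theta/dQ,\qquad \Omega_\theta=\mathbb E_\nu XX^\top,\qquad \Lambda_n=U_nC_nU_n^\top .$$

Under $Q$ and given $y$, the variable $\langle V,\mathbf B\rangle$ is a centered Gaussian quadratic form with matrix $H\otimes V$. Since $\mathbb E\|H\|_F^2=m(m+1)$, symmetric $V,V'$ satisfy
$$\mathbb E_Q\langle V,\mathbf B\rangle\langle V',\mathbf B\rangle=2m(m+1)\langle V,V'\rangle.\tag{4}$$

Let $\mathbf h_j(z)=\mathbb E(z+\mathrm ig)^{\otimes j}$, with $g$ standard Gaussian, be the Hermite tensor. Under $P_X$, the pairs $(y_i,(AX)_i)$ are Gaussian with correlation $\sqrt\beta$. Mehler's formula gives the orthogonal expansion
$$\frac{dP_X}{dQ}=\sum_{j\ge0}L_X^{(j)},\qquad L_X^{(j)}=\frac{\beta^{j/2}}{j!}\big\langle\mathbf h_j(y)\otimes X^{\otimes j},\mathbf h_j(A)\big\rangle,\qquad \|L_X^{(j)}\|_{L^2(Q)}^2=\beta^j\binom{m+j-1}{j}.\tag{5}$$
Here the $l$-th index of $\mathbf h_j(y)$ and the $l$-th index of $X^{\otimes j}$ together form one index of $A$.

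Put $L_\theta^{(j)}=\mathbb E_\nu L_X^{(j)}$. The odd terms vanish by sign symmetry, and $L_\theta^{(2)}=\frac\beta2\langle\Omega_\theta,\mathbf B\rangle$. Orthogonality and (4) give
$$\mathbb E_{P_\theta}\mathbf B=\beta m(m+1)\,\Omega_\theta.\tag{6}$$

Call $W=\sum_kZ_k$ *Wigner-like* if it has $\asymp K$ i.i.d. centered symmetric $d\times d$ summands and satisfies:

- $\operatorname{Var}\langle M,W\rangle=(1+o(1))\frac2d\|M\|_F^2$, uniformly over symmetric $M$;
- $(\mathbb E\|Z_k\|_F^p)^{1/p}\le C_p\,s$ for every fixed $p$.

Lemma 9 locates the top eigenvalue of low-rank perturbations of such matrices.

## B Proof of Theorem 1

**Lemma 1.** *Fix $\theta$, a group with $|\mathcal K|\asymp K$, and a nonzero symmetric $\Sigma$ with $\|\Sigma\|_F\gtrsim d^{(N-2)/2}\|\Sigma\|$. For $G=G(n,\Sigma,\mathcal K)$, the matrix $W=G-\mathbb EG$ is Wigner-like, and*
$$\mathbb EG=a\sqrt{\frac{|\mathcal K|}K}\,\frac{d^{(N-1)/2}}{\|\Sigma\|_F}\;U_n\,\mathbb E_\nu\big[S_{(n)}U_{-n}^\top\Sigma U_{-n}S_{(n)}^\top\big]\,U_n^\top.\tag{7}$$

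*Proof.* Equation (7) follows from (6). Given $X$, draw $x^0=(y,A^0)\sim Q$ and set
$$A=A^0+wX^\top,\qquad w=\sqrt\beta\,y-(1-\sqrt{1-\beta})A^0X .$$
Then $x=(y,A)\sim P_X$. For $V=M\otimes\Sigma$,
$$\langle V,\mathbf B(x)-\mathbf B(x^0)\rangle=2w^\top HA^0VX+(w^\top Hw)\,X^\top VX .$$
By Hölder's inequality, this has $L^2$ norm $O(m^2\|V\|)=O(d^{-\epsilon}m\|V\|_F)$. Comparing with (4) gives the variance condition.

Given $X$, each summand of $G$ is a polynomial of degree four in Gaussian variables, with mean squared Frobenius norm $O(d/K)$. Lemma 7(a) gives the moment condition. ∎

*Proof of Theorem 1.* Choose $\rho$ with $(1-2\rho)\gamma>1$. We first use exact arithmetic. In each call to Power, with probability $1-o(1)$, we have $\|Y_0\|\le d$, and the projection of $Y_0$ onto the top $r$ eigenvectors has smallest singular value at least $1/d$.

**Step 1.** By (7), $\mathbb EG$ is a positive multiple of $\Lambda_{n_*}$, with norm tending to $\sqrt{(1-2\rho)\gamma}>1$. Lemma 9 gives a constant $\eta\in(0,1)$ such that, with probability $1-o(1)$,
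$$\|W\|\le2+\eta,\qquad\lambda_{\max}(G)\ge2+4\eta .$$
In particular $G+3I\succeq0$. Relative to the top component, power iteration damps each component with eigenvalue below $2+3\eta$ by at least the factor $\big(\frac{5+3\eta}{5+4\eta}\big)^{T_0}$. For a large constant in $T_0$, we get $\hat v^\top G\hat v\ge2+2\eta$. Therefore $\hat v^\top(\mathbb EG)\hat v\ge\eta$, and $\|U_{n_*}^\top\hat v\|\ge c$.

**Steps 2 and 3.** Condition on $\hat v$, which is independent of the data of $\mathcal K_2$ given $\theta$. Now $\|\Sigma\|=1$ and $\|\Sigma\|_F=d^{(N-2)/2}$. Since the core covariance is positive definite, the expectation over $\nu$ in (7) dominates $c\|U_{n_*}^\top\hat v\|^2I$. Thus $\mathbb EG$ has the column space of $U_n$, and its nonzero eigenvalues have order $\sqrt d$.

With probability $1-o(1)$ we have $\|W\|\le3$. The Davis–Kahan theorem then places the top $r_n$ eigenspace of $G$ within $O(d^{-1/2})$ of the truth. Power iteration approaches that eigenspace by a factor $O(d^{-1/2})$ per round. Consequently $\|U_{n'}^\top\hat w\|\ge1/2$, and the same argument applies to Step 3.

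**Rounding.** On these events, $(G+3I)/c_\Sigma$ is a contraction whose top $r$ eigenvalues are bounded below by a constant. So $\sigma_{\min}(Y_{T_0})\ge d^{-O(1)}$, while rounding errors accumulate at most additively. All transmitted numbers are at most $d^{O(1)}$ in magnitude with probability $1-o(1)$. Hence $O(\log d)$ bits per entry change each output by at most $1/d$. ∎

## C Proof of Theorem 2

### C.1 Transcripts

Fix the public coins. All estimates below are uniform in them.

Replace each bit by $C\log d$ independent copies, each flipped with probability $1/3$, and decode by majority. Only $d^{O(1)}$ bits are written, so for every input this reproduces the original transcript except with probability $1/d$. Then pad with fair coins. We may therefore assume that each task writes exactly
$$b=\lceil d^{1+\zeta}\log^2d\rceil$$
bits, and that each bit has conditional probability in $[1/3,2/3]$ whatever the data.

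Let $\Pi_t$ be the first $t$ bits, so that $\Pi=\Pi_{Kb}$. Grouping the bits by their writer gives
$$\mathbb P(\Pi_t=\tau\mid x_1,\dots,x_K)=\prod_kf_{k,\tau}(x_k),\qquad 3^{-b}\le f_{k,\tau}\le1.\tag{8}$$
Independent data thus remain independent given $\Pi_t$. The probability measure $\mu_{k,\tau}=f_{k,\tau}Q/Q(f_{k,\tau})$ does not depend on $\theta$, and its density with respect to $Q$ is at most $3^b$.

Set $J=\lceil m\log^2d\rceil$, $q=d^{2\zeta}$ and $\mathcal Y=\{\|y\|^2\le J\}$.

### C.2 The Surrogate Model

On $D\times D$ matrices, let $\mathcal T_n$ replace the mode-$n$ factor $M$ of a Kronecker product by $(\operatorname{tr}M/d)I$. This is an orthogonal projection. It is also an average of orthogonal conjugations, so it contracts the operator norm. For $\mathcal I\subseteq[N]$, the projections
$$\mathcal P_{\mathcal I}=\prod_{n\in\mathcal I}(1-\mathcal T_n)\prod_{n\notin\mathcal I}\mathcal T_n$$
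sum to the identity. Put $F_n=\beta B_n^I/(2d^{N-1})$ and $\ell_0=\beta\operatorname{tr}\mathbf B/(2D)=\operatorname{tr}F_n/d$. Define
$$\ell_\theta=\frac\beta2\sum_{|\mathcal I|\le1}\langle\mathcal P_{\mathcal I}\Omega_\theta,\mathbf B\rangle=\ell_0+\sum_n\langle F_n,\Lambda_n-I/d\rangle,$$
$$R_\theta=\mathbf 1_{\mathcal Y}\Big(\frac\beta2\sum_{|\mathcal I|\ge2}\langle\mathcal P_{\mathcal I}\Omega_\theta,\mathbf B\rangle+\sum_{j=4}^JL_\theta^{(j)}\Big).$$
By (4), every symmetric $M$ satisfies
$$\mathbb E_Q\langle M,F_n\rangle^2=\tfrac12a^2s^2\|M\|_F^2,\qquad \mathbb E_Q[\ell_\theta F_n]=\tfrac12a^2s^2\Lambda_n.\tag{9}$$

Let $\mathcal E=\mathcal Y\cap\{\max_n\|F_n\|\le d^{-\epsilon/2}\}$, and write $\bar F_n=\mathbf 1_{\mathcal E}F_n$ and $\bar\ell_\theta=\mathbf 1_{\mathcal E}\ell_\theta$. The surrogate law is
$$dP'_\theta=e^{\bar\ell_\theta}\,dQ/\mathcal Z .$$
Both $Q$ and $\mathcal E$ are invariant under rotations of each mode, so $\mathcal Z$ does not depend on $\theta$. We write $\mathbb P'$ and $\mathbb E'$ for the experiment in which $\theta\sim\pi$, the $x_k$ are i.i.d. from $P'_\theta$, and the same protocol is run.

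**Lemma 2.** *Uniformly in $\theta$ and $x$, we have $dP'_\theta/dQ=1+O(d^{-\epsilon/2})$. Moreover,*
$$\frac{dP'_\theta}{dQ}=1+\ell_\theta+\tilde O(s^2)+e'_\theta,\qquad L_\theta=1+\ell_\theta+R_\theta+e''_\theta,\tag{10}$$
*where the $\tilde O$ bound is pointwise, and $\|e'_\theta\|_{L^2(Q)}$ and $\|e''_\theta\|_{L^1(Q)}$ are negligible.*

*Proof.* The probability $Q(\mathcal Y^c)$ is negligible, and $\|H\|_F\le2J$ on $\mathcal Y$. Given $y\in\mathcal Y$, apply Lemma 7(b) with $j=2$ and $p=Cd$ over a $1/4$-net of the sphere. Outside probability $e^{-d}$, this gives
$$\|F_n\|\lesssim Jd^{1-N/2}=\tilde O(d^{-\epsilon}).$$
So $Q(\mathcal E^c)$ is negligible. The first claim follows from $|\bar\ell_\theta|\le(2N+1)d^{-\epsilon/2}$.

The polynomial $\ell_\theta$ is centered, has degree four, and has $L^2$ norm $O(s)$ by (9). Hence $\mathcal Z=1+O(s^2)$. By Lemma 7(a), $|\ell_\theta|\le s\log^4d$ outside an event of negligible probability. Expanding the exponential gives the first identity.

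In the second identity,
$$e''_\theta=\mathbf 1_{\mathcal Y}\sum_{j>J}L_\theta^{(j)}+\mathbf 1_{\mathcal Y^c}(L_\theta-1-\ell_\theta).$$
By (5), the first term has squared $L^2$ norm at most $\beta^{J/2}(1-\sqrt\beta)^{-m}$, which is negligible because $\beta<1$. The second term has negligible $L^1$ norm because $y$ has the same law under $P_\theta$ and $Q$. ∎

### C.3 What One Task Can Convey

**Lemma 3.** *Let $\mu$ be a probability measure, and let $d$ be large.*

*(a) If $d\mu/dQ\le3^b$, then $\|\mu(R_\theta)\|_{L^q(\pi)}\le d^{-\epsilon/2}K^{-1/2}$.*

*(b) If $d\mu/dQ\le3^{b'}$ with $2\le b'\le d^2$, then $\|\mu(\bar F_n)\|_F=\tilde O(s\sqrt{b'})$.*

*Proof.* Hölder's inequality shows that a density bound $3^{b'}$ implies
$$\mu(\mathbf 1_{\mathcal Y}|h|)\le3^{b'/p}\sup_{y\in\mathcal Y}\|h(y,\cdot)\|_{L^p}.\tag{11}$$
For (b), take $h=\langle M,F_n\rangle$ with $\|M\|_F=1$, and $p=b'$. Lemma 7(b) bounds the right side by $Cd^{1-N}J(\sqrt{b'd^{N-1}}+b')=\tilde O(s\sqrt{b'})$.

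For (a), write $R_\theta=\sum_jR_\theta^{(j)}$ over $j=2$ and $4\le j\le J$. Let $\omega_j=\|\mu(R^{(j)}_\theta)\|_{L^2(\pi)}$. The function $\mu(R_\theta^{(j)})$ is a polynomial of degree $j$ in each factor. Lemma 8(b) gives
$$\|\mu(R_\theta)\|_{L^q(\pi)}\le\sum_jq^{2Nj}\omega_j=\sum_jd^{\epsilon j/25}\omega_j.\tag{12}$$
By duality, there is $\varphi$ with $\|\varphi\|_{L^2(\pi)}=1$ such that
$$\omega_j=\mu(\mathbf 1_{\mathcal Y}h),\qquad h=\frac{\beta^{j/2}}{j!}\langle\mathbf h_j(y)\otimes T,\mathbf h_j(A)\rangle .$$
With $T_j=\mathbb E[\varphi(\theta)X^{\otimes j}]$, we have $T=T_j$ for $j\ge4$ and $T=\sum_{|\mathcal I|\ge2}\mathcal P_{\mathcal I}T_2$ for $j=2$. On $\mathcal Y$, for $j\le J$,
$$\|\mathbf h_j(y)\|_F\le\mathbb E\|y+\mathrm ig\|^j\le(CJ)^{j/2}.$$

**(i) Bounded degrees.** Let $j\le j_0:=\lceil3N/\epsilon\rceil$. The partition norms of Lemma 7 satisfy
$$\|\mathbf h_j(y)\otimes T\|_{\mathcal J}\le\|\mathbf h_j(y)\|_F\|T\|_{\mathcal J}.$$
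To see this, fix the indices in $[m]^j$, apply the definition of $\|T\|_{\mathcal J}$, and sum over those indices by Cauchy–Schwarz. Thus (11) with $p=b$ gives
$$\omega_j\lesssim J^{j/2}\max_{\mathcal J}\,b^{|\mathcal J|/2}\|T\|_{\mathcal J}.\tag{13}$$

Fix a core and a unit tensor $w$ of order $i\le j$. Let $X'$ have the same core and independent factors. By Lemma 8(c),
$$\mathbb E_\pi\langle w,X^{\otimes i}\rangle^2\le\|\mathbb E_\pi X^{\otimes2i}\|_F=\big(\mathbb E\langle X,X'\rangle^{2i}\big)^{1/2}\lesssim D^{-i/2}.$$
For $i=1$ the left side equals $1/D$. Hölder's inequality and Lemma 8(b) now give
$$\|T_j\|_{\mathcal J}\lesssim\prod_{I\in\mathcal J}D^{-\max(|I|,2)/4}.\tag{14}$$
A block $I$ therefore contributes at most $(b/D)^{|I|/4}$ to (13). For $4\le j\le j_0$, this yields $\omega_j=\tilde O((b/K)^{j/4})$. By (3), these degrees contribute to (12) at most
$$\tilde O(d^{4\epsilon/25}b/K)=K^{-1/2}\,\tilde O(d^{4\epsilon/25+\zeta-\epsilon}).$$

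**(ii) Degree two.** By (14), $\|T_2\|\lesssim1/D$. Each $\mathcal T_n$ is a contraction, so $\|T\|\lesssim1/D$ as well.

The matrix $\Omega_\theta$ is a sum of $O(1)$ terms $\bigotimes_nu_nv_n^\top$ with bounded coefficients, where $u_n,v_n$ are columns of $U_n$. By Lemma 8(d), the traceless part of $u_nv_n^\top$ has a second-moment operator of norm at most $2/d^2$. For its scalar part, the norm is at most $1/d$. These norms multiply across independent modes. Hence
$$\|\mathcal P_{\mathcal I}T_2\|_F^2\le\sup_{\|V\|_F=1}\mathbb E_\pi\langle V,\mathcal P_{\mathcal I}\Omega_\theta\rangle^2\lesssim d^{-N-|\mathcal I|}.$$
Since $|\mathcal I|\ge2$, (13) gives
$$\omega_2\lesssim J\Big(\frac{\sqrt b}{d\sqrt D}+\frac bD\Big)=K^{-1/2}\,\tilde O(d^{\zeta-1/2}).$$

**(iii) Large degrees.** Let $j_0<j\le J$, and let $(\theta',X')$ be an independent copy of $(\theta,X)$. Cauchy–Schwarz and Lemma 8(c) give
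$$\|T_j\|_F^2=\mathbb E\big[\varphi(\theta)\varphi(\theta')\langle X,X'\rangle^j\big]\le(Cj/d)^{Nj/2}.$$
Also $\|h(y,\cdot)\|_2^2\le(CJ)^j\|T_j\|_F^2/j!$. Apply (11) and Lemma 7(a) with $p=2b/j\ge2$. With $C$ independent of $j$,
$$\omega_j\le\big(CJb\,j^{N/2-2}d^{-N/2}\big)^{j/2}\le\big(CJb\,d^{-\min(2,N/2)}\big)^{j/2}.$$
The last base is $\tilde O(d^{\zeta-\epsilon})$. So the $j$-th term of (12) is at most $d^{-\epsilon j/3}$, and these terms sum to $O(d^{-N})$.

Each of the three contributions to (12) is $o(d^{-\epsilon/2}K^{-1/2})$. ∎

### C.4 The Surrogate Posterior Is Diffuse

This is the only step that uses $\gamma<1$ directly.

**Lemma 4.** *The matrix $\Gamma_n=\mathbb E'[U_nU_n^\top\mid x_1,\dots,x_K]$ satisfies $\mathbb E'\|\Gamma_n\|\lesssim1/d$.*

*Proof.* Put $G=\frac2{ad}\sum_k\bar F_n(x_k)$. Given all the surrogate data, the factors are independent, and $U_n$ has density proportional to
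$$\exp\big(\tfrac{ad}2\langle G,U_nC_nU_n^\top\rangle\big).\tag{15}$$

Fix $\theta$. By (9) and (10), $\|\mathbb E'[G\mid\theta]-a\Lambda_n\|_F=\tilde O(s)$. Since $dP'_\theta/dQ\to1$ uniformly, (9) and Lemma 7(a) show that $G-\mathbb E'[G\mid\theta]$ is Wigner-like.

Choose $\alpha\in(1,\gamma^{-1/2})$, and set $\eta=(\alpha+1/\alpha-2)/3$ and $z_0=2+2\eta$. For large $d$ we have $\|a\Lambda_n\|<1$. By Lemma 9, outside an event of negligible probability,
$$-3I\preceq G\preceq(2+\eta)I,\qquad \lambda_{\max}(G+\alpha e_ie_i^\top)\ge z_0\quad\text{for all }i\in[d].$$
Thus $z_0I-G$ is positive definite and $z_0I-G-\alpha e_ie_i^\top$ is not. This forces $\alpha\,[(z_0I-G)^{-1}]_{ii}\ge1$. Summing over $i$,
$$\operatorname{tr}(z_0I-G)^{-1}\ge d/\alpha.\tag{16}$$

Rotate the columns of $U_n$ so that $C_n$ is diagonal. Under (15), condition on all columns but one. The remaining column $u$ lies on the unit sphere of their orthogonal complement. Its density is proportional to $\exp(\kappa d\,u^\top G'u/2)$, where $G'$ is the compression of $G$ to that complement and $0<\kappa\le ac_\nu$.

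Let $V(z)=(\kappa d)^{-1}(zI-G')^{-1}$. By interlacing and (16), for large $d$,
$$\operatorname{tr}V(z_0)\ge\frac{d/\alpha-r_n/\eta}{\kappa d}>1 .$$
So $\operatorname{tr}V(z)=1$ for some $z\ge z_0$. The condition number of this $V(z)$ is at most $(z_0+3)/\eta$, and hence $\|V(z)\|\lesssim1/d$.

The law of $u$ is that of $g\sim\mathcal N(0,V(z))$ conditioned on $\|g\|=1$. Lemma 10 bounds its second moment by $CI/d$. Average over the other columns and sum over the choice of column. On the exceptional event, use $\|\Gamma_n\|\le1$. ∎

### C.5 Information in a Surrogate Transcript

Let $P'_\theta(\tau)=\prod_kP'_\theta(f_{k,\tau})$ be the probability of a prefix $\tau$ given $\theta$, and let $P'(\tau)$ be its average over $\pi$. Then $p_t=P'_\theta(\Pi_t)/P'(\Pi_t)$ is the posterior density at the true parameter.

**Lemma 5.** *Under $\mathbb P'$, we have $I(\theta;\Pi)=\tilde O(d^\zeta)$. The event $\mathcal G=\{\max_tp_t\le e^{q/2}\}$ has probability $1-o(1)$.*

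*Proof.* Apply Lemma 8(a) to $\theta\mapsto P'_\theta(\tau)$ and sum over full transcripts. This gives
$$I(\theta;\Pi)\le\frac1{d-2}\,\mathbb E'\Big\|\sum_k\chi_k\Big\|^2,\qquad \chi_k=\mathbb E'[\nabla\bar\ell_\theta(x_k)\mid\theta,\Pi].$$
Given $\theta$, the scores $\nabla\bar\ell_\theta(x_k)$ are independent and centered. They remain independent given $\Pi$, by (8). Hence, for $k\ne l$,
$$\mathbb E'\langle\chi_k,\chi_l\rangle=\mathbb E'\langle\nabla\bar\ell_\theta(x_k),\nabla\bar\ell_\theta(x_l)\rangle=0 .$$

The derivative of $\langle F,\Lambda_n\rangle$ along a rotation with skew generator $O$ is $2\langle F\Lambda_n,O\rangle$. Therefore
$$\|\chi_k\|^2\le8\sum_n\big\|\mathbb E'[\bar F_n(x_k)\mid\theta,\Pi]\,U_n\big\|_F^2 .$$
Write $\mu=\mu_{k,\Pi}$ and $M=\mu(\bar F_n)$. The conditional law of $x_k$ is proportional to $e^{\bar\ell_\theta}\mu$, so
$$\mathbb E'[\bar F_n\mid\theta,\Pi]\,U_n=\frac{MU_n}{\mu(e^{\bar\ell_\theta})}+\mathbb E'\big[(1-e^{-\bar\ell_\theta})\bar F_nU_n\mid\theta,\Pi\big].$$

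By Jensen's inequality, (9) and Lemma 7(a), the second term has mean square at most
$$C\sup_\theta\mathbb E_Q\big[\ell_\theta^2\|F_nU_n\|_F^2\big]\lesssim ds^4\lesssim d/K .$$
In the first term, the denominator is $1+o(1)$ and $M$ depends only on $\Pi$. Given the data, $\Pi$ is independent of $\theta$. Lemmas 3(b) and 4 give
$$\mathbb E'\|MU_n\|_F^2=\mathbb E'\operatorname{tr}(M^2\Gamma_n)\le\tilde O(s^2b)\,\mathbb E'\|\Gamma_n\|=\tilde O(b/K).$$
Summing over $k$ yields $I(\theta;\Pi)=\tilde O(b/d)=\tilde O(d^\zeta)$.

The process $1/p_t$ is a positive martingale of mean one for the filtration generated by $(\theta,\Pi_t)$. In particular, the negative part of $\log p_{Kb}$ has mean at most one. Markov's inequality gives
$$\mathbb P'(p_{Kb}>e^{q/4})\le4\,(I(\theta;\Pi)+1)/q=o(1).$$
Optional stopping at the first time that $p_t>e^{q/2}$ gives $\mathbb P'(\mathcal G^c,\ p_{Kb}\le e^{q/4})\le e^{-q/4}$. ∎

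By the definition of $p_t$, any sets of parameters $\mathcal B(\tau)$ and any fixed $t$ satisfy
$$\mathbb P'\big(\mathcal G,\ \theta\in\mathcal B(\Pi_t)\big)\le e^{q/2}\sup_\tau\pi(\mathcal B(\tau)).\tag{17}$$

### C.6 Transfer to the Regression Model

Define
$$h_{k,t}=\frac{P_\theta(f_{k,\Pi_t})}{P'_\theta(f_{k,\Pi_t})}-1 .$$
By (8), $\prod_k(1+h_{k,Kb})$ is the density of the true law of $(\theta,\Pi)$ with respect to its surrogate law.

**Lemma 6.** *With $\mathbb P'$-probability $1-o(1)$,*
$$\max_{k,t}|h_{k,t}|\le d^{-\epsilon/3}K^{-1/2}.\tag{18}$$
*Moreover, $\prod_k(1+h_{k,Kb})\to1$ in $\mathbb P'$-probability. The two laws of $(\theta,\Pi)$ are at total variation distance $o(1)$.*

*Proof.* Put $e_\theta=e''_\theta-e'_\theta$. By Lemma 2,
$$|h_{k,t}|\le2|\mu_{k,\Pi_t}(R_\theta)|+\tilde O(s^2)+\frac{Q(|e_\theta|f_{k,\Pi_t})}{P'_\theta(f_{k,\Pi_t})}.\tag{19}$$

For each $k$ and $\tau$, Lemma 3(a) and Markov's inequality give
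$$\pi\big\{\theta:|\mu_{k,\tau}(R_\theta)|>e\,d^{-\epsilon/2}K^{-1/2}\big\}\le e^{-q}.$$
Apply (17) and take a union bound over the $d^{O(1)}$ pairs $(k,t)$. This controls the first term of (19). The second term is $K^{-1/2}\tilde O(d^{-\epsilon})$ by (3). The third is the conditional expectation of $(|e_\theta|\,dQ/dP'_\theta)(x_k)$ given $(\theta,\Pi_t)$, so its mean is negligible. Markov's inequality and another union bound prove (18).

Next, observe that
$$1+h_{k,t}=\mathbb E'\Big[\frac{dP_\theta}{dP'_\theta}(x_k)\,\Big|\,\theta,\Pi_t\Big].$$
So each $h_{k,t}$ is a martingale starting at zero. At each step only the writer's martingale moves, so these martingales are orthogonal.

Let $t^\circ$ be the first time that the bound in (18) is violated, or $Kb$ if it never is. All bit probabilities lie in $[1/3,2/3]$, so one step multiplies $1+h_{k,t}$ by at most 2. At time $t^\circ$, at most one martingale violates the bound, and its absolute value is at most 2. Therefore
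$$\mathbb E'\Big(\sum_kh_{k,t^\circ}\Big)^2=\mathbb E'\sum_kh_{k,t^\circ}^2\le d^{-2\epsilon/3}+4\,\mathbb P'\big(\text{(18) fails}\big)\to0 .$$
Thus $\sum_kh_{k,Kb}$ and $\sum_kh_{k,Kb}^2$ tend to zero in probability, and the product tends to one. The total variation distance equals $\mathbb E'\big(1-\prod_k(1+h_{k,Kb})\big)_+$, which tends to zero by bounded convergence. ∎

### C.7 Completing the Proof

**Part 1.** By Lemma 8(c), each unit vector $v$ satisfies $\pi(\|U_n^\top v\|^2>Cq/d)\le e^{-q}$. Lemma 5 and (17) prove the claim under $\mathbb P'$. Lemma 6 transfers it to $\mathbb P$.

**Part 2.** Let $\mathcal G_k$ be the event that
$$p_{Kb}\le e^{q/2},\qquad \prod_l(1+h_{l,Kb})\le2,\qquad h_{k,Kb}\ge-\tfrac12 .$$
It depends only on $(\theta,\Pi)$, so $\mathbb P(\mathcal G_k)\to1$ by Lemmas 5 and 6. On this event, with $\tau=\Pi$, Lemma 2 gives $P_\theta(f_{k,\tau})\ge Q(f_{k,\tau})/4$. Hence
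$$\prod_{l\ne k}P_\theta(f_{l,\tau})\le8e^{q/2}\,P'(\tau)/Q(f_{k,\tau}).$$
By (5), $P_\theta(L_\theta>e^J)\le e^{-J}(1-\beta)^{-m}\to0$. On $\mathcal G_k\cap\{L_\theta(x_k)\le e^J\}$, the true law of $(\theta,\Pi,x_k)$ is therefore dominated by
$$8e^{J+q/2}\;\pi(d\theta)\,P'(\tau)\,\mu_{k,\tau}(dx).\tag{20}$$
In the probability measure appearing in (20), $\theta$ is independent of $(\tau,x)$.

A zero estimate has error 1. Otherwise, let $\mathcal V=\hat{\mathcal X}_k/\|\hat{\mathcal X}_k\|_F$. Then
$$\|\hat{\mathcal X}_k-\mathcal X_k\|_F^2\ge1-\langle\mathcal V,\mathcal X_k\rangle^2\ge1-\|U_1^\top V_{(1)}\|_F^2 .$$
For fixed $\mathcal V$, the last squared norm is a convex combination of terms $\|U_1^\top v\|^2$ with $\|v\|=1$. By Jensen's inequality and Lemma 8(c), it is at least $\eta$ with $\pi$-probability at most $2e^{-c\eta d}$. Since $J+q=o(d)$, (20) finishes the proof. ∎

## D Proof of Theorem 3

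**Part (a).** After the reduction in Section C.1, each task writes $b'=\lceil d^{1-\epsilon}\log^2d\rceil\le b$ bits. Define the surrogate with $\ell_0$ in place of $\ell_\theta$. It does not depend on $\theta$, so $p_t\equiv1$, and (17) holds without Lemmas 4 and 5. The first expansion in (10) holds with $\ell_0$, by the same proof.

Up to another error of negligible $L^1$ norm, the only new term in (19) is twice the absolute value of
$$\sum_n\langle\mu_{k,\Pi_t}(\bar F_n),\Lambda_n-I/d\rangle .$$
For a fixed prefix, Lemmas 3(b) and 8(d) bound its $L^2(\pi)$ norm by $\tilde O(s\sqrt{b'}/d)=K^{-1/2}\tilde O(d^{-\epsilon/2})$. By Lemma 8(b), its $L^q(\pi)$ norm is larger by at most $d^{2\epsilon/25}$, so it is $o(d^{-\epsilon/3}K^{-1/2})$. Sections C.6 and C.7 now apply unchanged.

**Part (b).** Put $t=(N-1)^{1/N}-1>0$. This value minimizes $t+(1+t)^{1-N}$, and the minimum is $\gamma_N$. That function equals 1 at zero and has derivative $2-N<0$ there, so $\gamma_N<1$.

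Reserve a fraction $t/\gamma$ of the tasks. They send $B_n^I$ in full for every $n\ne n_*$. This takes $O(d^2\log d)$ bits at any fixed inverse-polynomial precision. By Lemma 1, the resulting matrices (2) are, up to rounding,
$$G_n=(\sqrt t+o(1))\,U_nU_n^\top+W_n,$$
with $W_n=\sum_kZ_k$ Wigner-like.

The variance condition gives $U_n^\top W_nU_n\to0$ and $\operatorname{tr}W_n/d\to0$ in probability. It also gives $\mathbb E\|W_n\|_F^2=(1+o(1))d$. In the expansion
$$\|W_n\|_F^2=\sum_k\|Z_k\|_F^2+\sum_{k\ne l}\langle Z_k,Z_l\rangle,$$
the first sum has variance $O(Ks^4)=O(1)$. The second has variance at most $2\operatorname{tr}(\operatorname{Cov}(W_n)^2)=O(1)$.

Set $\Sigma_n=I+\sqrt t\,G_n$. In probability,
$$U_n^\top\Sigma_nU_n\to(1+t)I_r,\qquad \|\Sigma_n\|_F^2/d\to1+t .$$
By Lemma 9, $\|\Sigma_n\|\le C$ with probability $1-o(1)$.

Run Algorithm 1 on the remaining tasks, with $\Sigma=\bigotimes_{n\ne n_*}\Sigma_n$ replacing $I$ in Step 1. Let $\mathcal K_1$ contain a fraction $1-t/\gamma-2\rho$ of all tasks. Given $\Sigma$, Lemma 1 applies, and (7) becomes
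$$\mathbb EG=\sqrt{\big((1-2\rho)\gamma-t\big)(1+t)^{N-1}}\;U_{n_*}\big(I_r+o(1)\big)U_{n_*}^\top .$$
Since $\gamma>t+(1+t)^{1-N}$, the coefficient exceeds 1 for small $\rho$. The proof of Theorem 1 applies from this point. ∎

## E Technical Lemmas

For an order-$j$ tensor $T$ and a partition $\mathcal J$ of $[j]$, define
$$\|T\|_{\mathcal J}=\sup\Big\{\Big\langle T,\bigotimes_{I\in\mathcal J}w_I\Big\rangle:\ \|w_I\|_F\le1\Big\},$$
where $w_I$ occupies the indices in $I$.

**Lemma 7** (Gaussian polynomials). *Let $g$ be a standard Gaussian vector and $p\ge2$.*

*(a) (Hypercontractivity; Bakry et al., 2014.) A Hilbert-valued polynomial $h$ of degree at most $j$ satisfies $\|h(g)\|_p\le(p-1)^{j/2}\|h(g)\|_2$.*

*(b) (Latała, 2006; Adamczak & Wolff, 2015, Theorem 1.3.) A symmetric order-$j$ tensor $T$ satisfies*
$$\|\langle T,\mathbf h_j(g)\rangle\|_p\le C_j\sum_{\mathcal J}p^{|\mathcal J|/2}\|T\|_{\mathcal J}.$$

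View $U_n$ as the first $r_n$ columns of a Haar element of $SO(d)$. Gradients are taken along the left rotations generated by $e_ie_l^\top-e_le_i^\top$, $i<l$, in each mode.

**Lemma 8** (Haar factors).

*(a) Every smooth $\Psi>0$ satisfies $\operatorname{Ent}_\pi\Psi\le(d-2)^{-1}\,\mathbb E_\pi[\Psi\|\nabla\log\Psi\|^2]$.*

*(b) A polynomial $h$ of degree at most $j\le d-2$ in each factor satisfies $\|h\|_{L^p(\pi)}\le p^{2Nj}\|h\|_{L^2(\pi)}$ for $p\ge2$.*

*(c) Every unit vector $v$ satisfies $\mathbb E\exp(cd\|U_n^\top v\|^2)\le2$. If $X,X'$ have fixed unit cores and independent factors, then $\mathbb EXX^\top=I/D$ and $\mathbb E\langle X,X'\rangle^{2j}\le(Cj/d)^{Nj}$ for all $j\ge1$.*

*(d) Columns $u,v$ of $U_n$ and a traceless $M$ satisfy $\mathbb E(u^\top Mv)^2\le2\|M\|_F^2/d^2$.*

*Proof.* In this metric, $SO(d)^N$ has Ricci curvature $(d-2)/2$. The Bakry–Émery theorem gives (a). It also gives $\|e^{t\Delta}\|_{2\to p}\le1$ when $e^{(d-2)t}=p-1$ (Bakry et al., 2014).

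On $(\mathbb R^d)^{\otimes j}$, the Casimir operator is $j(d-1)+2\sum_{i<l}(\mathrm{Sw}_{il}-\mathrm{Ct}_{il})$. Here $\mathrm{Sw}_{il}$ swaps two indices, and the contraction $\mathrm{Ct}_{il}$ is positive semidefinite. Thus $-\Delta\le Nj(d+j-2)\le2Nj(d-2)$ on the polynomials in (b). Writing $h=e^{t\Delta}e^{-t\Delta}h$ proves (b).

The coordinates of a uniform unit vector are subgaussian at scale $d^{-1/2}$. Together with $|\langle X,X'\rangle|\le\prod_n\|U_n^\top U_n'\|_F$ and rotation invariance, this gives (c).

In (d), the expectation equals $(\|M\|_F^2+\operatorname{tr}M^2)/(d(d+2))$ when $u=v$. Otherwise, conditioning on $u$ bounds it by $\|M\|_F^2/(d(d-1))$. ∎

**Lemma 9** (Spectral edge). *Let $W$ be Wigner-like, and let $\Lambda\succeq0$ be deterministic with bounded rank and norm. Put $\operatorname{edge}(\alpha)=2$ for $\alpha\le1$ and $\operatorname{edge}(\alpha)=\alpha+1/\alpha$ otherwise. For fixed $\eta>0$, the probability that $|\lambda_{\max}(\Lambda+W)-\operatorname{edge}(\|\Lambda\|)|>\eta$ is negligible, uniformly in $\Lambda$.*

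*Proof.* Truncate each summand at Frobenius norm $d^{-1/4}$ and recenter it. Since $s\le d^{-1/2}$, the probability of any truncation is negligible, as are the changes in mean and covariance.

We use the edge universality theorem of Brailovskaya & van Handel (2024, Section 2.2.1). Let $W$ be a sum of independent centered symmetric matrices of norm at most $R$, and let $W^{\rm g}$ be centered Gaussian with the same covariance. Put $v^2=\|\mathbb EW^2\|$ and $v_*^2=\sup_{\|u\|=\|w\|=1}\mathbb E(u^\top Ww)^2$. With probability at least $1-de^{-t}$,
$$|\lambda_{\max}(\Lambda+W)-\mathbb E\lambda_{\max}(\Lambda+W^{\rm g})|\le C\big(v_*t^{1/2}+R^{1/3}v^{2/3}t^{2/3}+Rt\big).$$
Here $v\lesssim1$, $v_*\lesssim d^{-1/2}$ and $R\le2d^{-1/4}$. For $t=\log^2d$ the right side tends to zero.

Let $W^0$ be a GOE matrix with off-diagonal variance $1/d$. For some $\eta_d\to0$, we can write $W^{\rm g}=\sqrt{1-\eta_d}\,W^0+W^1$, where $W^1$ is an independent Gaussian matrix with $\operatorname{Cov}W^1\preceq2\eta_d\operatorname{Cov}W^0$. Jensen's inequality gives $\mathbb E\|W^1\|\le\sqrt{2\eta_d}\,\mathbb E\|W^0\|\to0$.

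Finally, $\lambda_{\max}(\Lambda+W^0)\to\operatorname{edge}(\|\Lambda\|)$ almost surely when the nonzero eigenvalues of $\Lambda$ are fixed (Capitaine et al., 2009). Gaussian concentration gives convergence of the mean. Rotation invariance and compactness make it uniform in $\Lambda$. ∎

**Lemma 10** (Conditioning on the norm). *Let $g\sim\mathcal N(0,V)$ in dimension $d'\to\infty$, where $\operatorname{tr}V=1$ and $V$ has bounded condition number. For large $d'$, we have $\mathbb E[gg^\top\mid\|g\|=1]\preceq2V$.*

*Proof.* Diagonalize $V$. The conditional second moment is then diagonal, by sign symmetry. Let $\psi$ be the density of $\|g\|^2$. Size-biasing turns $\chi_1^2$ into $\chi_3^2$, so
$$\mathbb E[g_i^2\mid\|g\|=1]=V_{ii}\,\psi_i(1)/\psi(1),$$
where $\psi_i$ is the convolution of $\psi$ with the law of $V_{ii}\chi_2^2$. In particular, $\psi_i\le\sup\psi$.

The characteristic function of the standardized variable $\|g\|^2$ converges to $e^{-t^2/2}$. Its modulus is at most $(1+ct^2/d')^{-d'/4}\le(1+ct^2/4)^{-1}$. By Fourier inversion, its density converges uniformly to the standard normal density. Since $\mathbb E\|g\|^2=1$, it follows that $\sup\psi\le2\psi(1)$ for large $d'$. ∎
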